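# The Exact Cost of an Unknown Noise Level in Empirical Bayes Denoising of Sparse Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Donoho and Reeves showed that a sparse signal in Gaussian white noise can be denoised with asymptotically Bayes mean squared error when neither the signal distribution nor the noise level $\sigma$ is known. They gave no rate. We find the minimax rate and its constant. If at most a fraction $\varepsilon<1$ of the signal is nonzero and a weak moment condition holds, the minimax excess error is $(1+o(1))\,\sigma^2A(\varepsilon)^2/\log^2n$. Here $A(\varepsilon)$ is the value of an extremal problem for characteristic functions, and equals $-\log(1-2\varepsilon)$ for $\varepsilon\le0.432$. The original rule loses a factor of at least four, and a sparsity penalty removes the loss. We also characterize the constants attainable when $\varepsilon$ is unknown, and determine how fast the fraction of zeros may vanish.**

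## I. Introduction

Each iteration of an Approximate Message Passing algorithm calls for a denoiser in the model

$$Y_i=X_i+Z_i,\qquad i=1,\dots,n,\tag{1}$$

with $X_i$ iid $G$ and, independently, $Z_i$ iid $N(0,\sigma^2)$. In practice both $G$ and $\sigma$ are unknown. They are identifiable under the sparsity constraint

$$\operatorname{nz}(G):=1-G\{0\}\le\varepsilon<1 .$$

For a rule $\eta$, let $\mathrm{PMSE}(\eta)=E(\eta(Y)-X)^2$, where $(X,Y)$ is a fresh draw from (1). Let $\mathrm{PMSE}^*$ be the Bayes risk. We measure performance by the normalized regret

$$R(\eta)=\{\mathrm{PMSE}(\eta)-\mathrm{PMSE}^*\}/\sigma^2 .$$

Donoho and Reeves [1, Theorem IV.1] built a data-driven rule whose regret tends to zero in probability for each fixed $(G,\sigma)$ with $G$ sparse. Their bound involves two unquantified moduli of continuity at the law of $Y$. How small can the regret be made?

As when $\sigma$ is known, we state uniform results under a tail condition. Fix a continuous nondecreasing function $\Psi$ with $\Psi(0)=0$ and

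$$\Psi(t)/\log^2t\to\infty,\qquad t^{-2}\log\Psi(t)\to0\qquad(t\to\infty).$$

Any $\Psi(t)=ct^q$ with $c,q>0$ qualifies. Put

$$\mathcal P(\varepsilon)=\{(G,\sigma):\ \sigma>0,\ \operatorname{nz}(G)\le\varepsilon,\ E\Psi(|X|/\sigma)\le1\}.$$

We prove that for every $\varepsilon\in(0,1)$, the smallest regret that can be guaranteed over $\mathcal P(\varepsilon)$ with probability tending to one is

$$(1+o(1))\,\frac{A(\varepsilon)^2}{\log^2n}.\tag{2}$$

The constant, defined in Section III, satisfies

$$A(\varepsilon)=\log\frac1{1-2\varepsilon}\quad\text{for }\varepsilon\le\varepsilon_*:=\frac{1-e^{-2}}2=0.432\ldots,\qquad A(\varepsilon)\sim\frac{\pi}{(1-\varepsilon)^2}\quad\text{as }\varepsilon\to1 .$$

Our rule has the Tweedie form $\hat\eta_n(y)=y-\hat\sigma_n^2\hat\psi_n(y)$. It keeps the score estimate of [1] and adds a sparsity penalty to the scale estimate. We prove three further results.

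- The worst-case regret of the rule in [1] is at least four times (2), and exactly four times (2) for $\varepsilon\le\varepsilon_*$.
- Not knowing $\varepsilon$ costs a factor of at most $4$. The optimal factor as $\varepsilon\to0$ is $\pi^2/4$.
- If the guaranteed fraction of zeros is $p_n\to0$, uniform consistency is possible if and only if $p_n\sqrt{\log n}\to\infty$.

For known $\sigma$, regret rates are well understood [2], [3], [4]. Under a $q$-th moment bound, Liu [4] obtains the minimax order $n^{-q/(q+1)}$. By (2), an unknown noise level turns such polynomial rates into a logarithmic one.

For unknown $\sigma$, the closest work concerns estimation of $\sigma^2$ itself. Butucea and Matias [5] and Cai and Jin [6] obtain logarithmic rates under conditions on the Fourier transform of the signal law. With arbitrary nonzero entries, Comminges, Collier, Ndaoud and Tsybakov [7] find the minimax order for small $\varepsilon$, and Kotekal and Gao [8] extend it to $\varepsilon<1/2$. For fixed $\varepsilon$ this order is $1/\log n$. Their bounds match up to constant factors and also allow $\varepsilon\to0$ with $n$, a regime we do not treat. Kim and Sen [9] prove the rate $\log\log n/\log n$ for the scale estimate used in [1], under compact support or under tail and Fourier conditions. Their denoising results take the noise level as known. Nguyen, Le, Bariletto and Ho [10] obtain much faster rates for compactly supported signals with an isolated atom. To our knowledge, the minimax regret (2) and the three further results are new.

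Several of our tools are borrowed. Optimizing a functional over a neighborhood of the empirical distribution comes from [11] and [1]. Lower bounds by matching characteristic functions on an interval appear in [6], [7], [8]. Describing minimax risk by a modulus, and adaptation by a modulus between two classes, follows Donoho and Liu [12] and Cai and Low [13]. The function $\cos\sqrt{x^2+b^2}$ is a classical extremal function of exponential type; see Hörmander [14].

## II. The Construction: Estimating the Score

### A. Stein Risk and Regret

Write $\Phi_s$ for the law $N(0,s^2)$, $\varphi_v$ for the $N(0,v)$ density, $\varphi=\varphi_1$, and $\widetilde\mu(t)=\int e^{itx}d\mu(x)$. Throughout, $L=\log n$.

Let $f$ be the density of $F_Y=G\star\Phi_\sigma$, let $\psi_Y=-f'/f$, and let $\|\cdot\|$ be the norm of $L^2(F_Y)$. Tweedie's formula states that $\sigma^2\psi_Y(Y)=E[Z\mid Y]$. Hence the Fisher information $I(F_Y)=\|\psi_Y\|^2$ is at most $\sigma^{-2}$, the Bayes rule is $\eta^*(y)=y-\sigma^2\psi_Y(y)$, and $R(\eta)=\|\eta-\eta^*\|^2/\sigma^2$.

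For $\eta(y)=y-s^2\psi(y)$, the triangle inequality gives

$$\left|\sqrt{R(\eta)}-\Big|\frac{s^2}{\sigma^2}-1\Big|\sqrt{\sigma^2I(F_Y)}\right|\le\frac{s^2}{\sigma^2}\,\sigma\|\psi-\psi_Y\|.\tag{3}$$

For bounded Lipschitz $\psi$ and absolutely continuous $F$, put $J(\psi,F)=\int(2\psi'-\psi^2)\,dF$. The Stein risk functional of [1], evaluated at $\sigma^2\psi$, is $\sigma^2-\sigma^4J(\psi,F)$. Integration by parts gives

$$J(\psi,F_Y)=I(F_Y)-\|\psi-\psi_Y\|^2.\tag{4}$$

### B. A Rate for the Local Minimax Score

Let $F_n$ be the empirical CDF and $|\cdot|_{KS}$ the sup-norm distance between CDFs. Fix $C>0$ and put $\kappa_n=C\sqrt{L/n}$. Let $\mathcal F_n$ be the set of absolutely continuous CDFs $F$ with $|F-F_n|_{KS}<\kappa_n$. The Dvoretzky–Kiefer–Wolfowitz inequality [15] gives $\Pr\{|F_n-F_Y|_{KS}\ge\kappa\}\le2e^{-2n\kappa^2}$. So the event $\mathcal E_n=\{F_Y\in\mathcal F_n\}$ fails with probability at most

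$$\alpha_n=2n^{-2C^2}.$$

We will also use the integration-by-parts bound

$$\Big|\int U\,d(F-\bar F)\Big|\le|F-\bar F|_{KS}\int|U'|.\tag{5}$$

Put $J_n(\psi)=\inf_{F\in\mathcal F_n}J(\psi,F)$. A *local minimax score* is any bounded Lipschitz $\hat\psi_n$ with

$$J_n(\hat\psi_n)\ge(1-1/n)\sup_{\chi\in C_c^2}J_n(\chi).\tag{6}$$

Such a function exists almost surely once $\kappa_n>1/n$. Indeed, the supremum is nonnegative, and it is finite by (4) because $\mathcal F_n$ contains $F_n\star\Phi_s$ for small $s$. The Huber spline score of [1] is an exact maximizer. We use only (6).

**Lemma II.1.** *Let $\tau_n=\Pr\{|X|>\sigma n^{1/10}\}$. If $n\ge n_0(C)$ and $G\{0\}\ge1/n$, then on $\mathcal E_n$,*

$$\sigma^2\|\hat\psi_n-\psi_Y\|^2\le\tau_n+n^{-1/11}.$$

*Proof.* Rescale so that $\sigma=1$. On $\mathcal E_n$, the supremum in (6) is at most $I(F_Y)\le1$, and every member of $\mathcal F_n$ is within $2\kappa_n$ of $F_Y$. Put $V(\chi)=\int|(2\chi'-\chi^2)'|$. By (5) and (6), every $\chi\in C_c^2$ satisfies

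$$J(\hat\psi_n,F_Y)\ge J_n(\chi)-1/n\ge J(\chi,F_Y)-2\kappa_nV(\chi)-1/n .$$

By (4),

$$\|\hat\psi_n-\psi_Y\|^2\le\|\chi-\psi_Y\|^2+2\kappa_nV(\chi)+1/n.$$

Let $B=n^{1/10}$. Fix a smooth $\zeta:\mathbf R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes off $[-3,3]$, and take $\chi(y)=\psi_Y(y)\zeta(y/B)$. Jensen's inequality and independence give

$$\|\chi-\psi_Y\|^2\le E[Z^2;|Y|>2B]\le\tau_n+E[Z^2;|Z|>B].$$

For $|y|\le3B$ and large $n$,

$$E[e^{Z^2/2}\mid Y=y]=\varphi(0)/f(y)\le ne^{y^2/2}\le e^{5B^2}.$$

Markov's inequality then gives $E[|Z|^k\mid Y=y]=O(B^k)$ for $k\le3$. The functions $\psi_Y$, $1-\psi_Y'$ and $\psi_Y''$ are the first three conditional cumulants of $Z$. Hence $\chi^{(k)}=O(B^{k+1})$ for $k\le2$, and $V(\chi)=O(B^4)$, with absolute constants. Finally, $\kappa_nB^4=C\sqrt L\,n^{-1/10}$. □

On $\mathcal P(\varepsilon)$ we have $\tau_n\le1/\Psi(n^{1/10})=o(L^{-2})$. By (3), the regret at order $L^{-2}$ is therefore decided by the scale estimate.

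## III. The Construction: Estimating $\sigma^2$ when $X$ is Sparse

### A. The Hidden Normal Component

Call a pair of probability measures $(G_0,G_1)$ *$a$-matched* if

$$\widetilde G_0(t)\,e^{-at^2}=\widetilde G_1(t),\qquad|t|\le1 .$$

At low frequencies, $G_1$ then looks like $G_0$ plus extra noise of variance $2a$. For $\varepsilon_0\in[0,1]$ and $\varepsilon_1\in(0,1)$, define

$$A(\varepsilon_0,\varepsilon_1)=\sup\{a\ge0:\ \text{some $a$-matched pair has }\operatorname{nz}(G_j)\le\varepsilon_j,\ j=0,1\},$$

and put $A(\varepsilon)=A(\varepsilon,\varepsilon)$. This modulus is nondecreasing in each argument. The next three lemmas evaluate it.

**Lemma III.1.** *For $\varepsilon<1/2$, $A(1,\varepsilon)\le-\log(1-2\varepsilon)$. For $\varepsilon\le\varepsilon_*$,*

$$A(\varepsilon)=A(1,\varepsilon)=-\log(1-2\varepsilon).$$

*Proof.* The upper bound follows from $1-2\varepsilon\le|\widetilde G_1(1)|\le e^{-a}$.

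For the converse, let $a=-\log(1-2\varepsilon)\le2$ and $p=1-\varepsilon=(1+e^{-a})/2$. For $t\in[0,1]$, write $s=t-\frac12$ and define

$$g(t)=\frac{2p}{e^{-at^2}+e^{-a(1-t)^2}}=\frac{p\,e^{a/4+as^2}}{\cosh as},\qquad h(t)=-\tanh as .$$

Then $g(0)=1$, $g\ge p$, and $g(t)e^{-at^2}=p+ph(t)$. The even $2$-periodic extensions of $g$ and $h$ are Lipschitz, so their expansions in $\cos k\pi t$ converge absolutely. By symmetry about $t=\frac12$, only even $k$ occur for $g$ and only odd $k$ for $h$. We show that all the coefficients are nonnegative. Write $\omega=k\pi$.

Since $(\log g)''=2a-a^2\operatorname{sech}^2as\ge0$, the function $g$ is convex. As in Pólya's criterion, for even $k>0$,

$$\int_0^1g\cos\omega t\,dt=\omega^{-2}\int_0^1g''(t)(1-\cos\omega t)\,dt\ge0 .$$

The constant coefficient of $g$ is at least $p$.

For $h$, put $m(t)=\operatorname{sech}^2as$. For odd $k$,

$$\int_0^1h\cos\omega t\,dt=\frac a\omega\int_0^1m\sin\omega t\,dt=\frac a{\omega^3}\Big(2\omega\,m(0)-\int_0^1m''\sin\omega t\,dt\Big).$$

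The middle expression is positive for $k=1$. For $k\ge3$ we have $2\omega m(0)\ge6\pi\operatorname{sech}^2(1)>7.9$. Also $m'=2a\,h(1-h^2)$, where $h$ is monotone with values in $[-1,1]$. Hence $\int_0^1|m''|\le16a/(3\sqrt3)<6.2$, and the last expression is positive.

So $g$ and $p+ph$ extend to characteristic functions of probability measures on $\pi\mathbf Z$, each with mass at least $p$ at zero. These measures are $a$-matched. □

**Lemma III.2.** *For all $p\in(0,1)$, $A(1,1-p)\le\pi/p^2$. As $p\to0$, $A(1-p)\sim\pi/p^2$.*

*Proof.* The Fourier transform of $(1-|t|)_+$ is nonnegative and equals $1$ at zero. So an $a$-matched pair satisfies

$$G_1\{0\}\le\int(1-|t|)_+\widetilde G_1(t)\,dt\le\sqrt{\pi/a},$$

which is the upper bound.

For the converse, fix $\gamma\in(0,1/4)$ and let $H=(1-\gamma)\delta_0+\gamma\,\mathrm{Cauchy}$. The density $f_H$ of $H\star\Phi_1$ is at least $(1-\gamma)\varphi(x)+c/(1+x^2)$ for some $c>0$. Approximate $\sqrt{(1-\gamma)\varphi}$ in the Schwartz topology by a real function with compactly supported Fourier transform, and square it. This gives a Schwartz function $u$ and a number $D$ with

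$$0\le u\le f_H,\qquad u(0)\ge(1-2\gamma)\varphi(0),\qquad\operatorname{supp}\widetilde u\subset(-D,D).$$

For $W>0$ put $d=2\pi/(W+D)$ and

$$H_W=(f_H-u)\,dx+d\sum_{k\in\mathbf Z}u(kd)\,\delta_{kd}.$$

By Poisson summation, the discrete part has transform $\widetilde u$ on $[-W,W]$. So $H_W$ is a probability measure whose transform there is $\widetilde H(t)e^{-t^2/2}$. The images of $H$ and $H_W$ under $x\mapsto Wx$ are therefore $(W^2/2)$-matched. Moreover,

$$H_W\{0\}\ge(1-2\gamma)\sqrt{2\pi}/(W+D).$$

Take $W=(1-3\gamma)\sqrt{2\pi}/p$. For small $p$, both measures have mass at least $(1+\gamma)p$ at zero, and $a=(1-3\gamma)^2\pi/p^2$. Now let $\gamma\to0$. □

**Lemma III.3.** *Let $r_0(\varepsilon)=\pi\varepsilon+40\varepsilon^2/(1-\varepsilon)^2$, with $r_0(1)=\infty$. Then*

$$2A(\varepsilon_0,\varepsilon_1)\le r_0(\varepsilon_0)+r_0(\varepsilon_1).$$

*Conversely, as $a\to0$ there are $a$-matched pairs with $\operatorname{nz}(G_0)+\operatorname{nz}(G_1)\le2a/\pi+O(a^2)$.*

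*Proof.* The even entire function $u(x)=-\cos\sqrt{x^2+\pi^2/4}$ has exponential type $1$. It satisfies $|u|\le1$ on $\mathbf R$, $u(0)=0$ and $u''(0)=2/\pi$. Bernstein's inequality [16] gives $|u^{(4)}|\le1$, so $u(x)\ge x^2/\pi-x^4/24$.

By the Paley–Wiener theorem [16], for $0<\gamma<1$ the function $u((1-\gamma)x)\sin(\gamma x)/(\gamma x)$ is the transform of an element of $L^2[-1,1]$. For an $a$-matched pair, it thus has the same integral under $G_1$ as under $G_0\star N(0,2a)$. By dominated convergence, so does $u$. If $\operatorname{nz}(G_j)\le\varepsilon_j$, it follows that

$$\varepsilon_1\ge\int u\,dG_1\ge(1-\varepsilon_0)\frac{2a}\pi-\frac{a^2}2-\varepsilon_0 .$$

Using $2a\varepsilon_0\le a^2+\varepsilon_0^2$, we get

$$2a\le\pi(\varepsilon_0+\varepsilon_1)+\varepsilon_0^2+3a^2.$$

Let $q=\varepsilon_1/(1-\varepsilon_1)$. If $\varepsilon_1\le2/5$, Lemma III.1 gives $a\le2\operatorname{artanh}q\le3q$, and the first claim follows. If $\varepsilon_1>2/5$, Lemma III.2 gives $2a\le40q^2$ directly.

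For the converse, let $S(z)=(\sin w)/w$ with $w=\sqrt{z^2+\pi^2/4}$. This entire function has $S(0)=2/\pi$. Its zeros are $\pm x_k$, $k\ge1$, where

$$x_k=\pi\sqrt{k^2-1/4},\qquad S'(x_k)=(-1)^kx_k/(k\pi)^2 .$$

On large circles $|z|=(N+\frac12)\pi$ we may take $w=z+O(1/|z|)$, so $|S(z)|\ge ce^{|\operatorname{Im}z|}/|z|$. For $|t|\le1$, the function $(1-\cos tz)/(z^3S(z))$ is thus $O(|z|^{-2})$ on these circles, and its residues sum to zero. This gives

$$t^2=\sum_{k\ge1}(-1)^{k+1}c_k(1-\cos tx_k),\qquad c_k=8\pi k^2/x_k^4,\qquad|t|\le1 .$$

Partial fractions give

$$\sum_kc_k=\frac2{\pi^3}\sum_{k\ge1}\Big\{\frac1{(k-\frac12)^2}+\frac1{(k+\frac12)^2}+\frac2{k^2-\frac14}\Big\}=\frac2\pi .$$

So there is a finite signed measure $\mu$ with $\widetilde\mu(t)=-t^2$ on $[-1,1]$ and total variation $2/\pi$ off the origin.

The measure $\nu=\sum_{k\ge0}a^k\mu^{\star k}/k!$ has transform $e^{-at^2}$ on $[-1,1]$. Decompose it as $\nu=\nu_0\delta_0+\nu_+-\nu_-$, where $\nu_\pm$ are its positive and negative parts off the origin. Then

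$$\nu_0=1+O(a),\qquad\nu_+(\mathbf R)+\nu_-(\mathbf R)=2a/\pi+O(a^2).$$

For small $a$, put $\xi=\nu_-(\mathbf R)/\nu_0<1$ and

$$G_0=(1-\xi)\sum_{k\ge0}(\nu_-/\nu_0)^{\star k},\qquad G_1=G_0\star\nu=(1-\xi)\nu_0\delta_0+\nu_+\star G_0 .$$

These are $a$-matched probability measures, with $\operatorname{nz}(G_0)\le\xi$ and $\operatorname{nz}(G_1)\le\nu_+(\mathbf R)$. □

### B. The Penalized Normal Component

A *penalty* is a nondecreasing left-continuous function $\rho:[0,1]\to[0,\infty]$. Define

$$\hat\sigma_n^2=\sup\big\{s^2e^{-\rho(\operatorname{nz}(H))/L}:\ s>0,\ H\star\Phi_s\in\mathcal F_n\big\},\tag{7}$$

where $H$ ranges over probability measures. The choice $\rho\equiv0$ gives the largest normal component estimate of [1]. (The closed neighborhood used there would change none of our bounds.)

For continuous $F$, the distance $|F-F_n|_{KS}$ is continuous in the data. So $\hat\sigma_n$ and each $J_n(\chi)$ are semicontinuous in the data, and $\hat\psi_n$ can be selected measurably from a countable dense family in $C_c^2$.

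**Lemma III.4.** *Let $\varepsilon\in(0,1)$ and $b<\infty$ satisfy*

$$\rho(\varepsilon)\le b,\qquad2A(\varepsilon_0,\varepsilon)\le\rho(\varepsilon_0)+b\quad\text{for all }\varepsilon_0\in[0,1].\tag{8}$$

*Then $L\,|\log(\hat\sigma_n^2/\sigma^2)|\le b+o(1)$ on $\mathcal E_n$, uniformly over all $(G,\sigma)$ with $\operatorname{nz}(G)\le\varepsilon$.*

*Proof.* Rescale so that $\sigma=1$. On $\mathcal E_n$ the true model is feasible in (7), so $L\log\hat\sigma_n^2\ge-b$.

For the other direction, put $T^2=L-\sqrt L$. Let $(H,s)$ be feasible with $s>1$, and put $a=(s^2-1)T^2/2$. For $w\in C_c^\infty(-1,1)$ let

$$U(y)=\int w(t)\,e^{T^2t^2/2+iTty}\,dt .$$

Two integrations by parts give $|U'(y)|\le C_wT^5e^{T^2/2}/(1+T^2y^2)$. Apply (5) to $H\star\Phi_s$ and $G\star\Phi_1$. Since $\kappa_ne^{T^2/2}=C\sqrt Le^{-\sqrt L/2}$, we obtain, uniformly on $\mathcal E_n$,

$$\Big|\int w(t)\big\{e^{-at^2}\widetilde H(Tt)-\widetilde G(Tt)\big\}dt\Big|\le2\pi C_w\kappa_nT^4e^{T^2/2}=o(1/L).\tag{9}$$

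Suppose the lemma fails. Then for some $\gamma>0$, along a subsequence, there are $G_n$, $H_n$, $s_n$ and corresponding $a_n$ that satisfy (9), with $\operatorname{nz}(G_n)\le\varepsilon$ and

$$L\log s_n^2>b+\gamma+\rho(\operatorname{nz}(H_n)).\tag{10}$$

Pass to a further subsequence on which $a_n\to a\in[0,\infty]$ and $\operatorname{nz}(H_n)\to\varepsilon_0$. We may also assume that the images of $H_n$ and $G_n$ under $x\mapsto Tx$ converge vaguely, to subprobability measures $\mu_0$ and $\mu_1$. Then $\mu_0\{0\}\ge1-\varepsilon_0$ and $\mu_1\{0\}\ge1-\varepsilon>0$.

Transforms of integrable functions vanish at infinity, so by Fubini's theorem we may pass to the limit in (9). If $a=\infty$, we get $\widetilde\mu_1=0$ on $(-1,1)$, which contradicts $\mu_1\ne0$. Hence $a<\infty$, and $\widetilde\mu_0(t)e^{-at^2}=\widetilde\mu_1(t)$ on $[-1,1]$.

In particular $\mu_0$ and $\mu_1$ have the same mass, which lies in $(0,1]$. Normalizing them can only increase their atoms, so $a\le A(\varepsilon_0,\varepsilon)$. But $\rho$ is lower semicontinuous, so (10) gives $2a\ge b+\gamma+\rho(\varepsilon_0)$. This contradicts (8). □

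### C. Indistinguishable Models

Matched pairs may have heavy tails. We remove these by a Gaussian tilt, which preserves the form of model (1).

**Lemma III.5.** *Fix $\lambda>0$ and put $K^2=(1+\lambda)L$. Let $(G_0,G_1)$ be $a$-matched. The pair and $a$ may depend on $n$, provided that $a$ is bounded away from zero, $a=o(L)$, and the images $G_j^K$ of $G_j$ under $x\mapsto x/K$ tend weakly to $\delta_0$. Put $\Delta_n=2a/\{(1+\lambda)^2L\}$. Then there are models $(\Pi_j,\sigma_j)$, $j=0,1$, with marginals $F^{(j)}$ and regrets $R_j$, such that:*

*(i) $\int\Psi(|x|/\sigma_j)\,d\Pi_j\to0$ and $\Pi_j\{0\}\ge(1-o(1))G_j\{0\}$. If $G_j\ne\delta_0$ is fixed, then $\Pi_j\{0\}\ge G_j\{0\}$ for large $n$.*

*(ii) The total variation distance between the two laws of $(Y_1,\dots,Y_n)$ tends to zero.*

*(iii) $\sigma_0^2/\sigma_1^2-1\sim\Delta_n$ and $\sigma_1^2I(F^{(1)})\to1$.*

*(iv) Uniformly over rules $\eta$, $\sqrt{R_0(\eta)}+\sqrt{R_1(\eta)}\ge(1-o(1))\Delta_n$.*

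*Proof.* Put $v_0=1+2a/K^2$ and $v_1=1$, and define

$$M_j=G_j^K+K^{-3}\,dx,\qquad g_j=M_j\star\varphi_{v_j}.$$

Then $g_j\ge K^{-3}$ and $|g_j'|\le1$. The transform of $g_0-g_1$ vanishes on $[-K,K]$ and is bounded by $2e^{-t^2/2}$. By Fourier inversion, for $K\ge1$, both $|g_0-g_1|$ and $|g_0'-g_1'|$ are at most $e^{-K^2/2}=n^{-(1+\lambda)/2}$.

Let $f_j$ be the probability density proportional to $e^{-\lambda y^2/2}g_j(y)$. The preceding bounds give

$$\sup|f_0/f_1-1|+\sup|f_0'/f_0-f_1'/f_1|=o(n^{-1/2}).\tag{11}$$

The $\chi^2$ divergence between the $n$-fold products is therefore $(1+o(1/n))^n-1\to0$. This proves (ii).

With $\theta_j=1/(1+\lambda v_j)$, completing the square gives

$$e^{-\lambda y^2/2}\varphi_{v_j}(y-x)=\sqrt{\theta_j}\,e^{-\lambda\theta_jx^2/2}\,\varphi_{\theta_jv_j}(y-\theta_jx).$$

So $f_j$ is the density of $\Pi_j\star\Phi_{\sigma_j}$, where $\sigma_j^2=\theta_jv_j$ and $\Pi_j$ is the image under $x\mapsto\theta_jx$ of

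$$m_j^{-1}e^{-\lambda\theta_jx^2/2}\,dM_j(x),\qquad m_j=\int e^{-\lambda\theta_jx^2/2}\,dM_j\to1 .$$

Thus $\Pi_j\{0\}=G_j\{0\}/m_j$. For fixed $G_j\ne\delta_0$, we have $m_j\le1-cK^{-2}+O(K^{-3})\le1$ eventually. Since $\theta_j\le\sigma_j$ and $\theta_j\to1/(1+\lambda)$, for some $c>0$ and large $n$,

$$\int\Psi(|x|/\sigma_j)\,d\Pi_j\le m_j^{-1}\int\Psi(|x|)e^{-cx^2}dM_j .$$

The last integrand is bounded, continuous, Lebesgue integrable and zero at the origin, so the integral tends to zero. This proves (i).

The same argument shows that the second moment of $\Pi_1$ tends to zero. The Cramér–Rao inequality then gives $1\ge\sigma_1^2I(F^{(1)})\ge\sigma_1^2/\operatorname{Var}(Y)\to1$. Also

$$\sigma_0^2/\sigma_1^2-1=(v_0-1)/(1+\lambda v_0)\sim\Delta_n .$$

This proves (iii).

By (3), (11) and (iii), the two Bayes rules are at distance $(1+o(1))\sigma_1\Delta_n$ in $L^2(F^{(1)})$. The triangle inequality gives (iv), because $f_0/f_1\to1$ uniformly and $\sigma_0/\sigma_1\to1$. □

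## IV. The General Method and Its Optimality

Given a penalty $\rho$, the procedure has four steps.

- *Neighborhood.* Form $\mathcal F_n$, with radius $\kappa_n=C\sqrt{L/n}$.
- *Score.* Choose $\hat\psi_n$ satisfying (6).
- *Scale.* Compute the penalized normal component $\hat\sigma_n^2$ from (7).
- *Rule.* Set $\hat\eta_n(y)=y-\hat\sigma_n^2\hat\psi_n(y)$.

Neither $\sigma$ nor $\Psi$ is an input. To compare this with other procedures, define the *profile* of any sequence of data-driven rules $\hat\eta_n$ by

$$\beta(\varepsilon)=\inf\Big\{b\ge0:\ \sup_{\mathcal P(\varepsilon)}\Pr\{R(\hat\eta_n)>b^2/L^2\}\to0\Big\},\qquad0<\varepsilon<1 .$$

**Theorem IV.1.**

*(a) Suppose that $\rho$, $\varepsilon$ and $b$ satisfy (8). For all large $n$, and every $(G,\sigma)$ with $\operatorname{nz}(G)\le\varepsilon$, the procedure above satisfies*

$$\mathrm{PMSE}(\hat\eta_n)\le\mathrm{PMSE}^*+\sigma^2\left(\frac{b+o(1)}{\log n}+2\sqrt{\Pr\{|X|>\sigma n^{1/10}\}}\right)^2$$

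*with probability at least $1-2n^{-2C^2}$. Neither the $o(1)$ term nor the threshold for $n$ depends on $(G,\sigma)$. In particular, $\beta(\varepsilon)\le b$.*

*(b) Let $\varepsilon_0,\varepsilon_1\in(0,1)$, and let $b_0,b_1\ge0$ satisfy $b_0+b_1<2A(\varepsilon_0,\varepsilon_1)$. Then every procedure satisfies*

$$\liminf_{n\to\infty}\ \sum_{j=0}^1\ \sup_{\mathcal P(\varepsilon_j)}\Pr\{R(\hat\eta_n)>b_j^2/L^2\}\ge1 .$$

*(c) Let $r:(0,1)\to[0,\infty]$ be nondecreasing. Some procedure has $\beta\le r$ on all of $(0,1)$ if and only if*

$$r(\varepsilon_0)+r(\varepsilon_1)\ge2A(\varepsilon_0,\varepsilon_1)\qquad\text{for all }\varepsilon_0,\varepsilon_1\in(0,1).\tag{12}$$

Part (a) needs no tail assumption. With $\rho\equiv0$ and $b=2A(1,\varepsilon)$ it contains the theorem of [1], since the tail probability tends to zero for each fixed $(G,\sigma)$.

*Proof of Theorem IV.1.* (a) On $\mathcal E_n$, Lemma III.4 gives $|\hat\sigma_n^2/\sigma^2-1|\le(b+o(1))/L$, and so $\hat\sigma_n^2\le2\sigma^2$ for large $n$. Insert these bounds and Lemma II.1 into (3), and use $\sigma^2I(F_Y)\le1$.

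(b) Choose a fixed $a$-matched pair with $\operatorname{nz}(G_j)\le\varepsilon_j$, and $\lambda>0$, such that $b_0+b_1<2a/(1+\lambda)^2$. By Lemma III.5(i), $(\Pi_j,\sigma_j)\in\mathcal P(\varepsilon_j)$ for large $n$. This includes the case $G_j=\delta_0$, because $\varepsilon_j>0$. By (iv), the two events $\{R_j(\hat\eta_n)>b_j^2/L^2\}$ eventually cover the sample space. By (ii), their probabilities under the respective models sum to at least $1-o(1)$.

(c) Necessity follows from (b). For sufficiency, take finite sets $S_1\subset S_2\subset\cdots\subset(0,1)$ whose union is dense and contains every discontinuity of $r$. Define penalties

$$\rho_k(x)=\min\{r(\varepsilon):\varepsilon\in S_k,\ \varepsilon\ge x\},\qquad\min\emptyset=\infty .$$

Let $\varepsilon\in S_k$ with $r(\varepsilon)<\infty$. By (12) and the monotonicity of $A$, condition (8) holds for $\rho_k$ with $b=r(\varepsilon)$. By (a) there is $n_k$ such that, for $n\ge n_k$, all such $\varepsilon$ and all models in $\mathcal P(\varepsilon)$,

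$$\Pr\big\{L\sqrt{R(\hat\eta_n)}>r(\varepsilon)+1/k\big\}\le\alpha_n .$$

Take $n_k$ increasing, and use $\rho_k$ for $n_k\le n<n_{k+1}$. The resulting procedure has $\beta\le r$ on $\bigcup_kS_k$. The inequality extends to all other points, because $\beta$ is nondecreasing and $r$ is continuous at those points. □

**Corollary IV.1.** (Minimax regret). *For each $\varepsilon\in(0,1)$, the minimum of $\beta(\varepsilon)$ over all procedures is $A(\varepsilon)$. For $\varepsilon\le\varepsilon_*$, it is attained by multiplying the variance estimate of [1] by $(1-2\varepsilon)^{1/\log n}$.*

*Proof.* The lower bound is Theorem IV.1(b) with $\varepsilon_0=\varepsilon_1=\varepsilon$. For the upper bound, apply (a) with $b=A(\varepsilon)$, taking $\rho=A(\varepsilon)$ on $[0,\varepsilon]$ and $\rho=\infty$ beyond. For $\varepsilon\le\varepsilon_*$, Lemma III.1 shows that the constant penalty $\rho\equiv A(\varepsilon)$ also satisfies (8). □

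This establishes (2).

**Corollary IV.2.** (The unpenalized rule). *For $\rho\equiv0$, $\ 2A(\varepsilon)\le\beta(\varepsilon)\le2A(1,\varepsilon)$. The two bounds coincide for $\varepsilon\le\varepsilon_*$.*

*Proof.* The upper bound is Theorem IV.1(a). For the lower bound, apply Lemma III.5 to a fixed $a$-matched pair with $a>0$ and $\operatorname{nz}(G_j)\le\varepsilon$. By (ii), under model $1$ both $F^{(0)}$ and $F^{(1)}$ lie in $\mathcal F_n$ with probability tending to one. On that event, for large $n$, we have $\sigma_0^2\le\hat\sigma_n^2\le2\sigma_1^2$. Then (3), Lemma II.1 and (iii) give $\sqrt{R_1(\hat\eta_n)}\ge(1-o(1))\Delta_n$. Let $\lambda\to0$ and $a\to A(\varepsilon)$. The last claim is Lemma III.1. □

**Corollary IV.3.** (Unknown sparsity). *There is a single procedure with*

$$\beta(\varepsilon)\le2A(\varepsilon)\ \text{ for all }\varepsilon\in(0,1),\qquad\limsup_{\varepsilon\to0}\frac{\beta(\varepsilon)}{A(\varepsilon)}=\frac\pi2 .$$

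*No procedure has a smaller upper limit. The explicit penalty $\rho=r_0$ also attains $\pi/2$.*

*Proof.* Let $r=r_0$ on $(0,0.02]$ and $r(\varepsilon)=2A(\varepsilon)$ beyond. This function is nondecreasing, since $r_0(\varepsilon)\le4\varepsilon\le2A(\varepsilon)$ on $(0,0.02]$. If both arguments are at most $0.02$, then (12) follows from Lemma III.3. Otherwise it follows from $A(\varepsilon_0,\varepsilon_1)\le A(\max_j\varepsilon_j)$. Now apply Theorem IV.1(c), and note that $A(\varepsilon)\sim2\varepsilon$ as $\varepsilon\to0$. For $\rho=r_0$, apply (a) with $b=r_0(\varepsilon)$.

Conversely, suppose that $\beta(\varepsilon)\le c\varepsilon$ for all small $\varepsilon$. Take the pairs of Lemma III.3 and put $\varepsilon_j=\operatorname{nz}(G_j)+a^2$. Part (b) gives $2a\le c\,(2a/\pi+O(a^2))$, so $c\ge\pi$. □

Our last result lets the fraction of zeros vanish.

**Theorem IV.2.** *Let $p_n\to0$ and $d_n=\pi/(p_n^2L)$.*

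*(a) Suppose that $p_n^2L\to\infty$. With the constant penalty $\rho\equiv\pi/p_n^2$, uniformly over $\mathcal P(1-p_n)$, we have $R(\hat\eta_n)\le(1+o(1))d_n^2$ with probability at least $1-\alpha_n$. For every procedure and every $c<1$,*

$$\liminf_{n\to\infty}\ \sup_{\mathcal P(1-p_n)}\Pr\{R(\hat\eta_n)>c\,d_n^2\}\ge\tfrac12 .$$

*(b) If $\liminf p_n^2L<\infty$, then no procedure has $R(\hat\eta_n)\to0$ in probability uniformly over $\mathcal P(1-p_n)$.*

*Proof.* (a) Rescale so that $\sigma=1$, and fix $\gamma>0$. Choose an even $w_1\in C_c^\infty(-\frac12,\frac12)$ with $0\le w_1\le1+\gamma$ and $\int w_1=1$. Then $w=w_1\star w_1$ satisfies $0\le w\le1+\gamma$, $\widetilde w\ge0$ and $\widetilde w(0)=1$. On $\mathcal E_n$, inequality (9) shows that every feasible $(H,s)$ with $s>1$ obeys

$$p_n\le(1+\gamma)\sqrt{\pi/a}+o(1/L),\qquad a=(s^2-1)T^2/2 .$$

Since $\gamma$ is arbitrary, the unpenalized variance estimate lies in $[1,\,1+(2+o(1))d_n]$. The penalty multiplies it by $e^{-d_n}$, so $|\hat\sigma_n^2-1|\le(1+o(1))d_n$. The upper bound follows from (3) and Lemma II.1.

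For the lower bound, use the pairs from the proof of Lemma III.2 with $p=p_n$. There $W=o(\sqrt L)$, and $H_W$ tends weakly to $H\star\Phi_1$ by Lévy's continuity theorem. So Lemma III.5 applies, with

$$\Delta_n=2d_n(1-3\gamma)^2/(1+\lambda)^2 .$$

The resulting priors have mass at least $(1-o(1))(1+\gamma)p_n$ at zero, so the models eventually lie in $\mathcal P(1-p_n)$. Take $\gamma$ and $\lambda$ small, and conclude as in Theorem IV.1(b).

(b) Suppose such a procedure exists. Then there is a sequence $\delta_n\to0$, which we may take to satisfy $\delta_n\ge1/L$, with

$$\sup_{\mathcal P(1-p_n)}\Pr\{R(\hat\eta_n)>\delta_n\}\to0 .$$

Define $q_n>0$ by $q_n^4L^2=\delta_n^{-1/2}$. Then $q_n\to0$ and $q_n^2L\to\infty$. Along a subsequence we have $p_n\le q_n$, and hence $\mathcal P(1-q_n)\subset\mathcal P(1-p_n)$. By (a), the regret exceeds $\delta_n^{1/2}$ with probability at least $\frac12-o(1)$ at some model in $\mathcal P(1-q_n)$. This is a contradiction. □

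Remarks

- The constant $A(\varepsilon)$ is exact for every $\varepsilon$, but we have a closed form only up to $\varepsilon_*$. By Lemma III.2, the formula $-\log(1-2\varepsilon)$ must fail before $\varepsilon$ reaches $1/2$.
- The $o(1)$ term in Theorem IV.1(a) comes from a compactness argument. We have not quantified it.
- The lower bounds and the factor of four are worst-case statements. The least favorable priors depend on $n$ and place their nonzero mass at distance of order $\sigma/\sqrt{\log n}$ from the origin.

## References

[1] D. Donoho and G. Reeves, "Achieving Bayes MMSE performance in the sparse signal + Gaussian white noise model when the noise level is unknown," in *Proc. IEEE Int. Symp. Information Theory*, 2013.

[2] W. Jiang and C.-H. Zhang, "General maximum likelihood empirical Bayes estimation of normal means," *Ann. Statist.*, vol. 37, pp. 1647–1684, 2009.

[3] Y. Polyanskiy and Y. Wu, "Sharp regret bounds for empirical Bayes and compound decision problems," arXiv:2109.03943, 2021.

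[4] J. Liu, "Sharp minimax rates for estimating Gaussian mixture scores under tail constraints," arXiv:2612.20249, 2026.

[5] C. Butucea and C. Matias, "Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model," *Bernoulli*, vol. 11, pp. 309–340, 2005.

[6] T. T. Cai and J. Jin, "Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing," *Ann. Statist.*, vol. 38, pp. 100–145, 2010.

[7] L. Comminges, O. Collier, M. Ndaoud, and A. B. Tsybakov, "Adaptive robust estimation in sparse vector model," *Ann. Statist.*, vol. 49, pp. 1347–1377, 2021.

[8] S. Kotekal and C. Gao, "Optimal estimation of the null distribution in large-scale inference," arXiv:2401.06350, 2024.

[9] T. Kim and B. Sen, "Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood," arXiv:2603.27843, 2026.

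[10] T. Nguyen, D. Le, N. Bariletto, and N. Ho, "Local latent recovery in infinite Gaussian mixtures: Sharp near-polynomial rates," arXiv:2612.13478, 2026.

[11] D. L. Donoho, "One-sided inference about functionals of a density," *Ann. Statist.*, vol. 16, pp. 1390–1420, 1988.

[12] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, vol. 19, pp. 633–667, 1991.

[13] T. T. Cai and M. G. Low, "On adaptive estimation of linear functionals," *Ann. Statist.*, vol. 33, pp. 2311–2343, 2005.

[14] L. Hörmander, "Some inequalities for functions of exponential type," *Math. Scand.*, vol. 3, pp. 21–27, 1955.

[15] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, pp. 1269–1283, 1990.

[16] R. P. Boas, *Entire Functions*. New York: Academic Press, 1954.
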